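# Certifiable references in tube MPC for quasi-Linear Parameter Varying models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which output references can be certified by tube-based Model Predictive Control (MPC) when a nonlinear plant is described by a softmax-scheduled quasi-Linear Parameter Varying (qLPV) model. We consider smooth, stable, square plants with an invertible steady-state map, and optimize over all models that reproduce the plant from rest and have unique stable equilibria. The order, the vertices and the scheduling function are free. The certified references always form a symmetric convex subset of an explicit set that depends only on the steady-state map and the input bounds. Conversely, every such compact subset is certified by a single model, up to an arbitrarily small shrinkage. This can require many more states than prediction does. We give second-order plants, indexed by $k$, that have exact second-order models, but for which the least order that certifies a fixed disc of references lies between $k/5$ and $32k+10$.

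## 1 Introduction

A qLPV model writes nonlinear dynamics as a state-dependent convex combination of linear systems. If the weights are then treated as unknown, constrained control can be posed as a convex problem, for example with configuration-constrained tubes [1]. Mulagaleti and Bemporad [2], [3] learn such models from input-output data, with the weights produced by a softmax layer. Their dual MPC scheme [3] steers a tube to a robust control invariant (RCI) set whose output is close to a reference. Since the model state is latent, the data fix neither its dimension nor the vertex matrices. Two models with identical predictions can therefore admit very different tubes.

The conservativeness of LPV embeddings is usually reduced by selecting the scheduling variables [4], [5], or by regularizing the identification problem [2], [6]. Tracking is a known difficulty, because guarantees obtained at the origin need not hold at other equilibria [7]. Velocity and incremental embeddings [8], [9] address it through sufficient conditions on the linearized dynamics. Enlarging the state with observables [10] or with past signals [11] is another established way to improve linear predictors and convex certificates.

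However, these results do not separate the conservativeness due to the plant from that due to the model. We therefore ask which references the *best* model of a given plant can certify, and how many states that model needs. We are not aware of an earlier answer to either question.

**Contribution.** We answer the first question for smooth, stable, square plants with an invertible steady-state map (Assumption 1) and for the exact, stable models that we call faithful. The answer is given by the symmetric convex subsets of one explicit set, up to an arbitrarily small shrinkage (Theorems 1 and 5). The model that attains this limit has a smooth scheduling function, which need not be a finite neural network. With this model held fixed, a restriction of the quadratic program (QP) of [3] tracks these references from rest, with an asymptotic error at most proportional to the exploration level (Corollary 6).

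For the second question, we consider two-input plants whose linearizations have no real zeros in $[1,\infty)$. We show that the order must grow linearly with the angle through which the inverse steady-state gain turns (Theorem 8), and that this rate is attained on a family of examples. The bound holds for any number of vertices, any convex tube and any tube feedback.

**Notation.** We denote by $\mathbb I_a^b$ the integers from $a$ to $b$, by $\oplus$ the Minkowski sum, and by $\mathrm{CH}$ the convex hull. The norm $\|\cdot\|$ is Euclidean or spectral, and $\mathbb B$ and $\mathbb B_\infty$ are the unit ball and the unit box. A convex body is a compact convex set with nonempty interior. If it is symmetric, i.e., $R=-R$, then $\|\cdot\|_R$ is the norm with unit ball $R$. Smooth means $C^\infty$.

## 2 Problem Setup

We consider the plant
$$\mathbf z^+=\mathbf f(\mathbf z,u),\qquad y=\mathbf g(\mathbf z),\tag{1}$$
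where $\mathbf z\in\mathbb R^{n_{\mathbf z}}$ and $u,y\in\mathbb R^m$. The functions $\mathbf f$ and $\mathbf g$ are smooth and vanish at the origin, and the input is scaled so that $u\in\mathbb U:=[-1,1]^m$. The following assumption holds throughout.

**Assumption 1.** For some $\epsilon_0>0$ and $\mathbb U':=(1+\epsilon_0)\mathbb U$:

(a) From each initial state, the set of states reachable with inputs in $\mathbb U'$ is bounded.

(b) Under each constant $u\in\mathbb U'$, all trajectories converge to one equilibrium $\bar{\mathbf z}(u)$, at which $\partial\mathbf f/\partial\mathbf z$ is Schur.

(c) The steady-state map $h:=\mathbf g\circ\bar{\mathbf z}$, which is smooth by the implicit function theorem, is injective on $\mathbb U'$ and has an invertible Jacobian.

As in [3], a *model* of order $n_x$ is a system
$$x^+=f(x,u):=\sum_{i=1}^{n_p}p_i(x,u)(A_ix+B_iu),\qquad \hat y=Cx,\tag{2}$$
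with $x\in\mathbb R^{n_x}$ and $p=\mathrm{softmax}(\mathcal N(x,u))$. We allow $\mathcal N$ to be any continuously differentiable function. The model is *faithful* if:

- Started from $x_0=0$ and $\mathbf z_0=0$, systems (1) and (2) have the same output for all input sequences in $\mathbb U$.
- For each constant $u\in\mathbb U$, (2) has exactly one equilibrium $\bar x(u)$, the matrix $\partial f/\partial x$ is Schur there, and the trajectory from $x_0=0$ converges to it.

A *tube* is a sequence of nonempty compact convex sets such that
$$\forall x\in X_t,\ \exists u\in\mathbb U:\quad A_ix+B_iu\in X_{t+1}\quad\forall i\in\mathbb I_1^{n_p},\tag{3}$$
and an RCI set is a constant tube. The tubes of [3] also account for an exploration input and for output constraints, so they satisfy (3).

A reference $r$ is *certified* if there are an RCI set $X_\infty$ with $CX_\infty=\{r\}$ and a tube with $0\in X_0$ and $\max_{x\in X_t}\mathrm{dist}(x,X_\infty)\to0$. We denote by $\mathcal R$ the set of references that a model certifies.

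## 3 A limit common to all models

We define the *core* of the steady-state range as
$$\mathcal K:=\{r\in\mathbb R^m\mid \lambda r\in h(|\lambda|\mathbb U)\ \ \forall\lambda\in[-1,1]\}.\tag{4}$$
This is a compact subset of $h(\mathbb U)$, and it contains the segment $[-r,r]$ whenever it contains $r$. For $m=1$, it is the symmetric interval of radius $\inf_{0<|u|\le1}|h(u)/u|$.

**Theorem 1.** *(i) For every model, $\mathcal R$ is convex and symmetric.*

*(ii) Suppose that $\|Cx-h(u)\|\le\delta$ at every equilibrium $(x,u)$ of the model with $u\in\mathbb U$. If $X$ is an RCI set with $CX\subseteq r\oplus\varepsilon\mathbb B$, then*
$$\mathrm{dist}\big(\lambda r,h(|\lambda|\mathbb U)\big)\le\delta+|\lambda|\varepsilon\qquad\forall\lambda\in[-1,1].\tag{5}$$
*In particular, $\mathcal R\subseteq\mathcal K$ for every faithful model.*

*Proof.* If $X_t$ and $X_t'$ are tubes, then so are $-X_t$ and $\lambda X_t\oplus(1-\lambda)X'_t$ for $\lambda\in[0,1]$, with the same combinations of inputs. This proves (i).

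For (ii), we adapt the classical fixed-point argument for convex invariant sets [12]. The set $\lambda X$ is RCI with inputs in $|\lambda|\mathbb U$. Define
$$U(x):=\{u\in|\lambda|\mathbb U\mid A_ix+B_iu\in\lambda X\ \forall i\},\qquad \mathcal G:=\{(x,u)\mid x\in\lambda X,\ u\in U(x)\}.$$
The set $\mathcal G$ is compact and convex, and $f(\mathcal G)\subseteq\lambda X$. The map $(x,u)\mapsto\{f(x,u)\}\times U(f(x,u))$ from $\mathcal G$ to itself has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is an equilibrium $(x,u)\in\mathcal G$. Then $\|\lambda r-h(u)\|\le\|\lambda r-Cx\|+\delta$ gives (5).

Finally, a faithful model satisfies $C\bar x(u)=h(u)$, so (5) holds with $\delta=\varepsilon=0$ for every $r\in\mathcal R$. ∎

## 4 Modelling

We now construct models that attain this limit. The idea is to give the model a coordinate $\rho$ that evolves identically at all vertices, and such that the output settles at $\rho$ whenever $\rho$ is held constant. A filter on the input provides this coordinate without introducing unstable modes.

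### 4.1 Input filter

The next lemma is a version, with globally defined factors, of the near-identity factorization of Bartlett, Evans and Long [13]. It uses the same rescaling.

**Lemma 2.** *There are an invertible matrix $G$ and smooth maps $\psi_1,\dots,\psi_L:\mathbb R^m\to\mathbb R^m$, with $\psi_j(0)=0$ and $\sup\|D\psi_j\|<1$, such that*
$$H:=G\circ(\mathrm{id}+\psi_L)\circ\cdots\circ(\mathrm{id}+\psi_1)\tag{6}$$
*equals $h$ on $\mathbb U$. If $m=1$, one can take $L=1$.*

*Proof.* Let $G=Dh(0)$. The maps $h_\lambda(u)=G^{-1}h(\lambda u)/\lambda$, with $h_0=\mathrm{id}$, form a smooth family of embeddings of $\mathrm{int}\,\mathbb U'$ that fix the origin. Let $\chi_0$ be a cutoff supported in $\mathrm{int}\,\mathbb U'$ and equal to one on $\mathbb U$. The time-dependent vector field $(\chi_0\,\partial_\lambda h_\lambda)\circ h_\lambda^{-1}$, extended by zero, is smooth and compactly supported. Its flow fixes the origin and agrees with $h_\lambda$ on $\mathbb U$. Splitting $\lambda\in[0,1]$ into short intervals gives the factors.

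If $m=1$, extend $h|_{\mathbb U}$ to a smooth $H$ whose derivative is bounded and bounded away from zero. Choose $G$ with $0<H'/G\le1$, and set $\psi_1=H/G-\mathrm{id}$. ∎

Each factor in (6) is a diffeomorphism of $\mathbb R^m$. Fix $\epsilon\in(0,\epsilon_0]$, and let $\mathrm{sat}$ apply to each component a smooth, strictly increasing function that is the identity on $[-1,1]$ and has absolute value below $1+\epsilon$. We augment the plant with states $\xi_0,\dots,\xi_L\in\mathbb R^m$, driven by an auxiliary input $e$:
$$\xi_L^+=\xi_L+e,\qquad \xi_{j-1}^+=\xi_j^+-\psi_j(\xi_{j-1}),\ \ j\in\mathbb I_1^L,\qquad \mathbf z^+=\mathbf f(\mathbf z,\mathrm{sat}\,\xi_0^+).\tag{7}$$
Its outputs are
$$w=\xi_L-\sum_{j=1}^L\psi_j(\xi_{j-1})+\mathrm{sat}\,\xi_0-\xi_0,\qquad \hat y=\mathbf g(\mathbf z)+H(\xi_0)-h(\mathrm{sat}\,\xi_0).\tag{8}$$
We use this system in two ways.

**Driven by $u$:** With $e=u-w$, the filter becomes
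$$\xi_0^+=u+\xi_0-\mathrm{sat}\,\xi_0,\qquad \xi_j^+=\xi_{j-1}^++\psi_j(\xi_{j-1}).\tag{9}$$
From the origin and with inputs in $\mathbb U$, we have $\xi_0^+=u$, so $\hat y$ is the output of (1). Each $\xi_j$ is a continuous function of the last $j+1$ inputs, so the reachable set has a compact closure $\mathcal D$. Under a constant $u\in\mathbb U$, the state converges to an equilibrium with $G\xi_L=h(u)$. The Jacobian there is block triangular, with diagonal blocks $0$ and $\partial\mathbf f/\partial\mathbf z$, and is therefore Schur.

**Driven by $e$:** Let $\rho:=G\xi_L$ and $\bar w(\rho):=\mathrm{sat}\,H^{-1}(\rho)$. For each $\rho$, system (7) with $e=0$ has one equilibrium, given by $\xi_{j-1}=(\mathrm{id}+\psi_j)^{-1}(\xi_j)$ and $\mathbf z=\bar{\mathbf z}(\bar w(\rho))$. Let $\eta\in\mathbb R^{n_{\mathbf z}+Lm}$ be the deviation of $(\mathbf z,\xi_0,\dots,\xi_{L-1})$ from it. In the smooth global coordinates $(\rho,\eta)$, (7) reads
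$$\rho^+=\rho+Ge,\qquad\eta^+=\phi(\rho,\eta,e),\qquad\phi(\rho,0,0)=0.\tag{10}$$
At $\eta=0$, the outputs (8) are $w=\bar w(\rho)$ and $\hat y=\rho$.

### 4.2 Lifted model

The deviation $\eta$ need not contract in any norm. We add a coordinate that does, using the finite-sum construction of converse Lyapunov theory.

**Lemma 3.** *There are smooth matrix functions $T(\rho,\eta)\succ0$ and $M_1(\rho,\eta)$, with $\|M_1\|<1$ on $\mathcal D$, such that $Z(\rho,\eta):=T(\rho,\eta)\eta$ satisfies*
$$Z(\rho,\phi(\rho,\eta,0))=M_1(\rho,\eta)Z(\rho,\eta).\tag{11}$$

*Proof.* Let $e=0$, so that $\rho$ is constant. Each recursion for $\xi_{j-1}$ in (7) is a contraction driven by $\xi_j^+$, so $\xi_{L-1},\dots,\xi_0$ converge in turn. The plant input then converges to $\bar w(\rho)$, and $\mathbf z$ is bounded by Assumption 1(a). The limit set of $\mathbf z$ is nonempty, closed and forward invariant under $\mathbf f(\cdot,\bar w(\rho))$, so it contains $\bar{\mathbf z}(\bar w(\rho))$. Hence every orbit $\eta_k$ comes arbitrarily close to zero.

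By Hadamard's lemma, $\phi(\rho,\eta,0)=J(\rho,\eta)\eta$ with $J$ smooth. The matrix $J(\rho,0)$ is block triangular with diagonal blocks $-D\psi_j$ and $\partial\mathbf f/\partial\mathbf z$, so it is Schur. For each $\rho_0$, there is thus a norm in which $J$ is a uniform contraction for $\rho$ near $\rho_0$ and $\eta$ in a small ball. Orbits do not leave this ball, and those starting near a given $(\rho_0,\eta_0)$ enter it by a common time. The products
$$\Phi_k(\rho,\eta_0):=J(\rho,\eta_{k-1})\cdots J(\rho,\eta_0),\qquad\Phi_0:=I,$$
therefore tend to zero locally uniformly.

Choose $k_0$ with $\|\Phi_{k_0}\|<1$ on $\mathcal D$, and set $T:=(\sum_{k<k_0}\Phi_k^\top\Phi_k)^{1/2}$. With $T_+:=T(\rho,\phi(\rho,\eta,0))$, we have on $\mathcal D$
$$J^\top T_+^2J=T^2-I+\Phi_{k_0}^\top\Phi_{k_0}\prec T^2.$$
The result follows with $M_1:=T_+JT^{-1}$. ∎

**Proposition 4.** *Let $R\subseteq\mathcal K$ be a symmetric convex body and $\alpha\in(0,1)$. There is a faithful model of order $2n_{\mathbf z}+(2L+3)m$ with smooth $\mathcal N$, state $x=(\rho,\zeta,o)$, where $o=(\eta,\tilde y,w)$, and output $Cx=\rho+\tilde y$, whose vertices have the form*
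$$\rho^+=\rho+Ge,\qquad\zeta^+=M_1\zeta+M_2e,\qquad o^+=S\Gamma\rho+M_3\zeta+M_4e.\tag{12}$$
*Here $e=u-w$ and $Sw:=(0,0,w)$, and only $(\Gamma,M_1,\dots,M_4)$ depends on the vertex. For some $\bar\alpha<1$, every vertex satisfies $\|M_1\|<1$ and $\alpha\Gamma R\subseteq\bar\alpha\mathbb U$.*

*Proof.* Choose $\epsilon$ such that $\bar\alpha:=(1+3\epsilon)\alpha<1$. We proceed in four steps.

*Step 1: Steady-state input.* If $\rho\in R$, then (4) gives $\rho=h(u)$ with $\|u\|_\infty\le\|\rho\|_R$, and $\bar w(\rho)=u$. If $\rho\notin R$, then $\|\bar w(\rho)\|_\infty<1+\epsilon$ and $\|\rho\|_R>1$. Hence $\|\bar w(\rho)\|_\infty\le(1+\epsilon)\|\rho\|_R$ for all $\rho$.

Near $\rho_0\ne0$, consider the matrix $\bar w(\rho)\ell^\top/(\ell^\top\rho)$, where $|\ell^\top r|\le1$ on $R$ and $\ell^\top\rho_0=\|\rho_0\|_R$. Near the origin, consider $\int_0^1D\bar w(t\rho)\,dt$. On small enough neighborhoods, these matrices map $\rho$ to $\bar w(\rho)$ and $R$ into $(1+2\epsilon)\mathbb U$. A partition of unity gives a smooth $\Gamma(\rho)$ with both properties on all of $\mathbb R^m$.

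*Step 2: Dynamics.* Define $\Psi(\rho,\eta):=(\rho,Z,O)$, where $O:=(\eta,\hat y-\rho,w)$ is evaluated from (8). Then $O(\rho,0)=S\Gamma(\rho)\rho$. Apply Hadamard's lemma to $\Psi(\rho+Ge,\phi(\rho,\eta,e))$ in the variable $e$. For the remaining term, use (11) for the component $Z$, and Hadamard's lemma in $\eta=T^{-1}Z$ for the component $O$. It follows that $x=\Psi(\rho,\eta)$ obeys (12) along (10), with coefficients that are smooth in $(\rho,\eta,e)$.

Multiply $M_1,\dots,M_4$ by a cutoff with values in $[0,1]$ and compact support in $\{\|M_1\|<1\}$, equal to one near the compact set $\{(\rho,\eta,u-w(\rho,\eta))\mid(\rho,\eta)\in\mathcal D,\ u\in\mathbb U\}$. Since $\rho$, $\eta$ and $w$ are components of $x$, (12) now defines a system on the whole space.

*Step 3: Softmax form.* The tuple $\Theta(x,u):=(\Gamma,M_1,\dots,M_4)$ stays in a compact subset of the open convex set defined by $\alpha\Gamma R\subseteq\mathrm{int}\,\bar\alpha\mathbb U$ and $\|M_1\|<1$. Choose a polytope in this open set that contains the compact subset in its interior, and let $\Theta_1,\dots,\Theta_{n_p}$ be its vertices.

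The gradient of $\vartheta\mapsto\log\sum_i\exp\langle\vartheta,\Theta_i\rangle$ is a bijection onto the interior of the polytope [14, Proposition 3.2 and Theorem 3.3]. Its Jacobian is positive definite, so it has a smooth inverse $\vartheta(\cdot)$. Setting $\mathcal N_i:=\langle\vartheta(\Theta(x,u)),\Theta_i\rangle$ gives $\Theta=\sum_ip_i\Theta_i$. Since (12) is affine in $\Theta$, the system has the form (2).

*Step 4: Faithfulness.* We have $\Psi(0,0)=0$. From the origin and with inputs in $\mathbb U$, the state therefore equals $\Psi(\rho,\eta)$. It reproduces the plant output and converges under constant inputs.

At any equilibrium, (12) gives in turn $e=0$, $\zeta=0$ and $o=S\bar w(\rho)$. Thus $u=\bar w(\rho)$, which for $u\in\mathbb U$ forces $\rho=h(u)$. The equilibrium is therefore unique.

Since $\zeta=0$ and $e=0$ there, the linearization of (12) depends only on the variations of $(\rho,\zeta,e)$. Because $\partial Z/\partial\eta=T$ is invertible at $\eta=0$, each such variation also arises from a variation of $(\rho,\eta,e)$ in (10). Hence $\partial f/\partial x$ maps the whole space into the range of $D\Psi$. On that range, it is similar to the Schur Jacobian found after (9), so it is Schur. ∎

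## 5 Tube MPC

### 5.1 Certified references

**Theorem 5.** *Let $R\subseteq\mathcal K$ be symmetric, compact and convex, and let $\alpha\in(0,1)$. For any factorization as in Lemma 2, there is a faithful model of order $2n_{\mathbf z}+(2L+3)m$, with smooth $\mathcal N$, that certifies every $r\in\alpha R$ using polytopic tubes. Consequently, $\mathcal K$ is the closure of the union of the sets $\mathcal R$ over all faithful models.*

*Proof.* We first reduce to the case in which $R$ is a body. The function $h^{-1}(\lambda r)/\lambda$ extends continuously to a neighborhood of $[-1,1]\times\sqrt\alpha R$, and maps this compact set into $\sqrt\alpha\,\mathbb U$. Hence $\sqrt\alpha R\oplus\epsilon'\mathbb B\subseteq\mathcal K$ for small $\epsilon'>0$. We may replace $R$ by this body and $\alpha$ by $\sqrt\alpha$.

Take the model of Proposition 4. Choose a symmetric polytope $\mathcal Z$ so close to $\mathbb B$ that $M_1\mathcal Z\subseteq\mu\mathcal Z$ at all vertices, for some $\mu\in(0,1)$. Choose $b_0>0$ such that $M_3\mathcal Z\subseteq\mu b_0\mathbb B_\infty$ at all vertices, and define
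$$X(\rho,a):=\{\rho\}\times a\mathcal Z\times(\bar\alpha S\mathbb U\oplus ab_0\mathbb B_\infty).$$
By (12), there is $b>0$ such that, for all $\rho\in\alpha R$, $a\ge0$, $x\in X(\rho,a)$ and $u=w+e$,
$$A_ix+B_iu\in X(\rho+Ge,\ \mu a+b\|e\|_\infty),\qquad\|u\|_\infty\le\bar\alpha+b_0a+\|e\|_\infty.\tag{13}$$
Thus $X_\infty:=X(r,0)$ is RCI, and $CX_\infty=\{r\}$. For $\sigma\in(\mu,1)$, set
$$e_t=(1-\sigma)\sigma^tG^{-1}r,\qquad a_t=\frac{b\|e_t\|_\infty}{\sigma-\mu},\qquad X_t=X\big((1-\sigma^t)r,\,a_t\big).$$
By (13), the input $u=w+e_t$ maps $X_t$ into $X_{t+1}$. As $\sigma\to1$, both $e_t$ and $a_t$ tend to zero uniformly in $t$, so $u\in\mathbb U$ for $\sigma$ close to one. Since $0\in X_0$ and $X_t\to X_\infty$, the reference is certified.

The last statement follows from Theorem 1 and the choice $R=[-r,r]$ for $r\in\mathcal K$. ∎

**Remark 1.** The tubes depend only on the vertices, so they remain valid if $\mathcal N$ is replaced by a neural network. By uniform approximation on compact sets, the resulting model can reproduce the plant to any accuracy over any fixed horizon. We claim exact faithfulness only for smooth $\mathcal N$. The construction uses knowledge of the plant, and we do not bound $n_p$.

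**Remark 2.** If the vertices may contain constant terms, convexity is the only restriction left. The proof of Theorem 1 still gives convexity and the case $\lambda=1$, so $\mathcal R$ is a convex subset of $h(\mathbb U)$ for faithful models.

Conversely, let $R\subseteq h(\mathbb U)$ be a convex body with $0\in\mathrm{int}\,R$. Choose $\alpha<\alpha_1<\alpha_2<1$ and $\kappa>0$ with $-R\subseteq\kappa R$. In Step 1 of Proposition 4, use the constant map $r\mapsto\bar w(\rho)$ for $\rho\in\mathrm{int}\,\alpha_2R$. On each halfspace $\ell^\top\rho>\alpha_1$ with $\max_{r\in R}\ell^\top r=1$, use the map $r\mapsto\bar w(\rho)(\ell^\top r+\kappa)/(\ell^\top\rho+\kappa)$. These open sets cover $\mathbb R^m$. Each map sends $\rho$ to $\bar w(\rho)$ and, for small $\epsilon$, sends $\alpha R$ into a fixed compact subset of $\mathrm{int}\,\mathbb U$. The remaining steps are unchanged, so $\alpha R$ is certified.

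### 5.2 Recursive feasibility and convergence

We now use the model of Theorem 5 in the QP of [3]. Let the output be constrained to a polyhedron $\mathbb Y$, and let $R_0\subseteq\alpha R\cap\mathrm{int}\,\mathbb Y$ be a polytope containing the origin. Given an exploration level $\beta\ge0$, we fix the cross-section
$$X:=\beta G\mathbb U\times a\mathcal Z\times(\bar\alpha S\mathbb U\oplus ab_0\mathbb B_\infty)=\{x\mid Fx\le s\},$$
where $F$ is block diagonal with first block $[G^{-\top}\ {-G^{-\top}}]^\top$. We take the vertex inputs from $Kx:=w-G^{-1}\rho$, fix the slack vector $q\ge0$, and restrict the artificial reference to $z^{\mathrm s}=(\rho^{\mathrm s},0,0)$ and $v^{\mathrm s}=0$. With $\Delta_k:=(z_k-z^{\mathrm s},v_k)$ and $z_{N+1}:=z^{\mathrm s}+\gamma(z_N-z^{\mathrm s})$, the QP becomes
$$\begin{aligned}\min_{z_k,v_k,\ \rho^{\mathrm s}\in R_0}\ &\sum_{k=0}^{N-1}\|\Delta_k\|_Q^2+\|\Delta_N\|_P^2+\|y^{\mathrm r}-\rho^{\mathrm s}\|^2\\ \text{s.t.}\ \ &F(A_i(z_k-z^{\mathrm s})+B_iv_k)\le q+F(z_{k+1}-z^{\mathrm s}),\\ &C(z_k\oplus X)\subseteq\mathbb Y,\quad v_k\oplus KX\subseteq(1-\beta)\mathbb U,\\ &x\in z_0\oplus X,\quad(i,k)\in\mathbb I_1^{n_p}\times\mathbb I_0^N.\end{aligned}\tag{14}$$
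The applied input is $u_t=v_0^*+K(x_t-z_0^*)+u_t^{\mathrm p}$, where $u_t^{\mathrm p}\in\beta\mathbb U$ is arbitrary. The model is held fixed, and $x_t$ is propagated by (2).

**Corollary 6.** *There exist $a,\beta_0,b_1>0$ and $q\ge0$ with the following property. Let $\beta\in[0,\beta_0]$, $N\ge1$, $\gamma\in(0,1)$, $Q\succ0$ and $P\succeq Q/(1-\gamma^2)$, and start the plant and the model at the origin. Then (14) is always feasible, $u_t\in\mathbb U$ and $y_t\in\mathbb Y$. If $y_t^{\mathrm r}$ is eventually equal to $r\in R_0$, then*
$$\limsup_{t\to\infty}\|y_t-r\|\le b_1\beta.$$

*Proof.* Choose $a$ and $\beta_0$ so small that $KX\subseteq\mathrm{int}\,(1-\beta)\mathbb U$ and $R_0\oplus CX\subseteq\mathrm{int}\,\mathbb Y$. Let $d:=\max_i\beta|FB_i|\mathbf 1$, taken row by row. We first verify the RCI constraint of [3],
$$F\big(A_i(z^{\mathrm s}+x')+B_iKx'-z^{\mathrm s}\big)+d+q\le s\qquad\forall x'\in X,\ \rho^{\mathrm s}\in R_0,\ i\in\mathbb I_1^{n_p}.\tag{15}$$
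On the first block of rows, (15) holds with equality for $q=0$. On the other rows, (13) shows that it holds with a uniform positive slack when $\beta=0$ and $q=0$. We set $q$ to half this slack on those rows, and reduce $\beta_0$ so that (15) holds for all $\beta\le\beta_0$.

At $t=0$, the zero vector is feasible. Adding (15) to the first constraint of (14) gives $x_{t+1}\in z_1^*\oplus X$. As in [3], we shift the solution and append $\gamma\Delta_N^*$. This is feasible by convexity and $q\ge0$. Faithfulness then gives $y_t=Cx_t\in\mathbb Y$. Once the reference is constant, the optimal cost decreases by at least $\|\Delta_0^*\|_Q^2$ per step, so $\Delta_0^*\to0$.

To show that $\rho^{\mathrm s*}\to r$, we use the perturbation argument of MPC for tracking [15]. Keep $z_0^*$, and move the artificial reference to $z'=(\rho^{\mathrm s*}+\tau(r-\rho^{\mathrm s*}),0,0)$. Take $v_0=K(z_0^*-z')$, and $(z_k,v_k)=(z',0)$ for $k\ge1$. At $k=0$, the first block of the dynamic constraint holds with equality. Its other rows and the input constraint hold whenever $\|z_0^*-z'\|$ is small. The candidate is therefore feasible for a small fixed $\tau>0$ and all large $t$. Optimality gives, for a constant $b_2$ independent of $\tau$ and $t$,
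$$\|r-\rho^{\mathrm s*}\|^2\le b_2\|\Delta_0^*\|^2+\big(b_2\tau^2+(1-\tau)^2\big)\|r-\rho^{\mathrm s*}\|^2.$$
The last coefficient is below one for small $\tau$, so $\rho^{\mathrm s*}\to r$.

Hence $z_0^*\to(r,0,0)$ and $v_0^*\to0$. This implies $\limsup\|G^{-1}(\rho_t-r)\|_\infty\le\beta$ and $\limsup\|e_t\|_\infty\le2\beta$. By (12) and $\|M_1\|<1$, the upper limits of $\|\zeta_t\|$ and $\|\tilde y_t\|$ are bounded by fixed multiples of $\beta$. The result follows from $y_t=\rho_t+\tilde y_t$. ∎

## 6 Model order

For $m=1$, Theorem 5 uses $2n_{\mathbf z}+5$ states. For $m=2$, its order depends on the number $L$ of factors, and we now show that no bound in terms of $n_{\mathbf z}$ is possible. For a convex body $R\subseteq h(\mathbb U)$, the vector $g_r:=\partial h^{-1}(r)/\partial r_1\in\mathbb R^2$ does not vanish, so it has a continuous argument on $R$. We define the *twist* $\mathrm{tw}(R)$ as the maximum of this argument minus its minimum.

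The main tool bounds how far the gradient of a convex control Lyapunov function, seen through the inputs, can turn. The bound does not depend on the function. The proof removes one state at a time, in the spirit of Sturm sequences and of backstepping.

**Lemma 7.** *Let $\nu$ be a strictly convex norm on $\mathbb R^n$ that is $C^1$ away from the origin. Let $B\in\mathbb R^{n\times2}$ have rank two, and let $\Lambda\in\mathbb R^{n\times n}$ satisfy*
$$x\ne0,\quad B^\top\nabla\nu(x)=0\quad\Rightarrow\quad\nabla\nu(x)^\top\Lambda x<0.\tag{16}$$
*Let $x(\omega)$ be a polynomial curve of degree at most $l$, with $x(\omega)\ne0$ and $(\omega I-\Lambda)x(\omega)\in\mathrm{im}\,B$ on $[0,\bar\omega]$. Then $\varphi(\omega):=B^\top\nabla\nu(x(\omega))$ does not vanish on $[0,\bar\omega]$, and its continuous argument differs at the endpoints by at most $\pi(4n+l-6)$.*

*Proof.* We first note that
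$$x\ne0,\quad\omega\ge0,\quad(\omega I-\Lambda)x\in\mathrm{im}\,B\quad\Rightarrow\quad B^\top\nabla\nu(x)\ne0,\tag{17}$$
since otherwise $\nabla\nu(x)^\top\Lambda x=\omega\nu(x)\ge0$ contradicts (16). Thus $\varphi\ne0$. We prove the bound by induction on $n$.

*Case 1: $\mathrm{im}\,B$ is $\Lambda$-invariant.* This includes $n=2$. If $x(\omega)\notin\mathrm{im}\,B$, the point of least norm in $x(\omega)\oplus\mathrm{im}\,B$ violates (17). Hence $x(\omega)=Bc(\omega)$, where $c$ is a nonvanishing polynomial curve of degree at most $l$. One component of $c$ has at most $l$ zeros, so the argument of $c$ changes by at most $\pi(l+1)$. Since $\varphi^\top c=\nu(x)>0$, the argument of $\varphi$ changes by at most $\pi(l+2)\le\pi(4n+l-6)$.

*Case 2: $\mathrm{im}\,B$ is not $\Lambda$-invariant.* Order the columns $\mathsf b_1,\mathsf b_2$ of $B$ so that $\Lambda\mathsf b_1\notin\mathrm{im}\,B$. Then $x(\omega)$ is never a multiple of $\mathsf b_1$. Let $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ have kernel $\mathbb R\mathsf b_1$ and a right inverse $\Pi^\dagger$.

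Write $x=x^*+t\mathsf b_1$, where $x^*$ is the point of least norm in $x\oplus\mathbb R\mathsf b_1$. This point is unique and continuous in $x$. The quotient norm $\nu'(\Pi x):=\nu(x^*)$ is strictly convex and $C^1$ away from the origin, with $\Pi^\top\nabla\nu'(\Pi x)=\ell:=\nabla\nu(x^*)$. In particular, $\ell^\top\mathsf b_1=0$. Define
$$\Lambda':=\Pi\Lambda\Pi^\dagger,\qquad B':=[\Pi\Lambda\mathsf b_1\ \ \Pi\mathsf b_2].$$
The matrix $B'$ has rank two, and the range of $\Lambda'\Pi-\Pi\Lambda$ lies in $\mathbb R\Pi\Lambda\mathsf b_1$. Hence $(\omega I-\Lambda')\Pi x(\omega)\in\mathrm{im}\,B'$. If $B'^\top\nabla\nu'(\Pi x)=0$, then $\ell$ annihilates $\mathsf b_1$, $\mathsf b_2$ and $\Lambda\mathsf b_1$, so $\nabla\nu'(\Pi x)^\top\Lambda'\Pi x=\ell^\top\Lambda x^*<0$. The induction hypothesis thus applies to the curve $\Pi x(\omega)$.

Along the curve, we compare the three vectors
$$\varphi=\big(\nabla\nu(x)^\top\mathsf b_1,\ \nabla\nu(x)^\top\mathsf b_2\big),\qquad\tilde\varphi=\big(t,\ \ell^\top\mathsf b_2\big),\qquad\varphi'=\big(\ell^\top\Lambda\mathsf b_1,\ \ell^\top\mathsf b_2\big),$$
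where $\varphi'$ is the vector of the reduced problem. If $t\ne0$, convexity shows that the first component of $\varphi$ has the sign of $t$. If $t=0$, then $\varphi=\tilde\varphi$. So the segment $[\varphi,\tilde\varphi]$ avoids the origin.

The vectors $\tilde\varphi$ and $\varphi'$ share their second component. If it is zero, then $B^\top\ell=0$, and (16) gives
$$0>\ell^\top\Lambda x^*=\omega\nu(x^*)-t\,\ell^\top\Lambda\mathsf b_1,$$
so their first components have a positive product. Thus $[\tilde\varphi,\varphi']$ also avoids the origin.

Continuous arguments of $\varphi$ and $\varphi'$ can therefore be chosen within $2\pi$ of each other. Their changes differ by at most $4\pi$, which completes the induction. ∎

**Theorem 8.** *Let $m=2$. Suppose that, for each $u\in\mathbb U$, the transfer matrix of the linearization of (1) at $(\bar{\mathbf z}(u),u)$ is nonsingular at every point of $[1,\infty)$. If a faithful model certifies every reference in a convex body $R$, then*
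$$n_x>\frac{\mathrm{tw}(R)}{10\pi}.$$

*Proof.* For each $r\in R$, fix a certifying tube $X_t^r$ and its RCI set $X_\infty^r$. We proceed in four steps.

*Step 1: A quotient system.* Let $\mathcal V$ be the span of all the sets $X_\infty^r$, let $\mathcal X$ be the span of $\mathcal V$ and all the sets $X_t^r$, and let $\mathcal V_0:=\mathcal V\cap\ker C$. Then $\mathcal V/\mathcal V_0$ is a plane.

Choose a basis of $\mathcal V$ from points of the RCI sets, and complete it to a basis of $\mathcal X$ with points of the tubes. Let the linear map $K_0:\mathcal X\to\mathbb R^2$ send each basis vector to an input provided by (3). Each $A_i+B_iK_0$ leaves $\mathcal X$ and $\mathcal V$ invariant, and preserves $Cx$ on $\mathcal V$. It thus induces a map $\bar A_i$ on $\bar{\mathcal X}:=\mathcal X/\mathcal V_0$, which is the identity on $\mathcal V/\mathcal V_0$.

Let $\mathcal U:=\{e\mid B_ie\in\mathcal X\ \forall i\}$, and let $\bar B_i:\mathcal U\to\bar{\mathcal X}$ be the induced maps. Ignoring input bounds, every tube in $\mathcal X$ projects to a tube of $(\bar A_i,\bar B_i)$, with inputs $e=u-K_0x\in\mathcal U$.

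*Step 2: A control Lyapunov norm.* Each basis vector lies in some $X_k^r$, where $k=\infty$ is allowed. The tube $t\mapsto X_{k+t}^r\oplus(-X_t^r)$ contains it at $t=0$, and its projection shrinks to the origin. Let $Y_t$ be the convex hull of these finitely many projected tubes and their negatives. Then $Y_t$ is a tube, $Y_0$ is a symmetric convex body, and $Y_{t_0}\subseteq\frac12Y_0$ for some $t_0\geq1$.

Following a standard construction [16], put $\mu=2^{-1/t_0}$ and $Y:=\mathrm{CH}\{\mu^{-t}Y_t,\ 0\le t<t_0\}$. Each point of $Y$ has an input that sends it into $\mu Y$ at all vertices. Strict contraction persists if $\|\cdot\|_Y$ is replaced by a sufficiently close norm $\nu$ that is strictly convex and $C^1$ away from the origin. Write $\Lambda_p:=\sum_ip_i\bar A_i-I$ and $\bar B_p:=\sum_ip_i\bar B_i$. By convexity of $\nu$,
$$\forall x\ne0,\ \exists e\in\mathcal U:\quad\nabla\nu(x)^\top(\Lambda_px+\bar B_pe)<0\quad\text{for all }p\text{ in the simplex}.\tag{18}$$
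Every nonzero functional is a positive multiple of some $\nabla\nu(x)$, so $[\Lambda_p\ \bar B_p]$ is surjective. Since $\Lambda_p$ vanishes on a plane, $\bar B_p$ has rank two and $\mathcal U=\mathbb R^2$. Hence $\mathcal X$ contains the range of every $B_i$ and is invariant under every $A_i$. By (18), each pair $(\Lambda_p,\bar B_p)$ satisfies (16).

*Step 3: Linearization.* The proof of Theorem 1 gives an equilibrium $(x_r,u_r)$ such that $x_r$ and all the points $A_ix_r+B_iu_r$ lie in $X_\infty^r$. By faithfulness, $u_r=h^{-1}(r)$ and $x_r=\bar x(u_r)$, which is $C^1$ in $r$. Let $p(r):=p(x_r,u_r)$. Since $\sum_i\nabla p_i=0$, the Jacobian of $f$ at this equilibrium is
$$[\mathbf A_r\ \ \mathbf B_r]=\sum_ip_i(r)[A_i\ \ B_i]+\sum_i(A_ix_r+B_iu_r-x_r)\nabla p_i^\top.$$
The second sum has its range in $\mathcal V_0$, so it vanishes in the quotient.

Apply $u_r$ from rest for a time that tends to infinity, followed by any finite input sequence in $\mathbb U$. In the limit, the model started at $x_r$ and the plant started at $\bar{\mathbf z}(u_r)$ have the same outputs. Differentiating with respect to the inputs shows that their linearizations have the same transfer matrix.

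For $\omega\ge0$, let $x(r,\omega)\in\bar{\mathcal X}$ be the class of
$$\big((1+\omega)I-\mathbf A_r\big)^{-1}\mathbf B_rg_r\in\mathcal X.\tag{19}$$
The image of (19) under $C$ is nonzero by hypothesis, so $x(r,\omega)\ne0$. Reducing modulo $\mathcal V_0$ gives $(\omega I-\Lambda_{p(r)})x(r,\omega)\in\mathrm{im}\,\bar B_{p(r)}$. After multiplication by $\det((1+\omega)I-\mathbf A_r)>0$, the curve is polynomial in $\omega$ of degree at most $n_x-1$. By Lemma 7, the continuous field
$$\varphi(r,\omega):=\bar B_{p(r)}^\top\nabla\nu(x(r,\omega))$$
does not vanish. For fixed $r$, its argument changes by at most $\pi(5n_x-7)$ between $\omega=0$ and any $\bar\omega>0$.

*Step 4: The two ends.* At $\omega=0$, the vector (19) equals $\partial x_r/\partial r_1$. It lies in $\mathcal V$ and has output $(1,0)$, so its class does not depend on $r$ and is annihilated by every $\Lambda_p$. By (18), one vector $e$ satisfies $\varphi(r,0)^\top e<0$ for all $r$. The argument of $\varphi(\cdot,0)$ therefore varies by at most $\pi$ on $R$.

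As $\omega\to\infty$, we have $\omega\,x(r,\omega)\to\bar B_{p(r)}g_r\ne0$ uniformly on $R$. Thus $\varphi(r,\omega)^\top g_r\to\nu(\bar B_{p(r)}g_r)>0$, and for large $\bar\omega$ the vectors $\varphi(r,\bar\omega)$ and $g_r$ form an acute angle for all $r$. Choosing a continuous argument of $\varphi$ on the convex set $R\times[0,\bar\omega]$, we conclude that
$$\mathrm{tw}(R)\le\pi+2\pi(5n_x-7)+\pi<10\pi n_x.\qquad∎$$

## 7 Examples

**No loss.** Consider the mass-spring-damper system of [3], sampled exactly, with unscaled output and with all dampers acting on velocities. The energy plus a small position-momentum cross term gives Assumption 1(a). Since the potential is strictly convex and the damping is positive, LaSalle's principle and linearization give (b). The equilibria satisfy $10u=3y+9y^3$, which gives (c). The map $h$ is odd and is concave for $u\ge0$, so $\mathcal K=h(\mathbb U)$. For each $\alpha<1$, a faithful model of order $13$ therefore certifies all of $\alpha h(\mathbb U)$.

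**A loss that no model of the form (2) avoids.** Let $\mathbf z^+=u$ and $y=0.1\mathbf z+0.9\mathbf z^3$. Every reference in $[-1,1]$ can be reached in one step, but $\mathcal K=[-0.1,0.1]$. The loss persists for inexact learned models. If the steady-state error is at most $\delta=0.01$, then (5) with $\lambda=0.2$ shows that an RCI set with outputs within $\varepsilon$ of $r$ exists only if $|r|\le0.186+\varepsilon$. By Remark 2, constant terms in the vertices remove this loss.

**Tightness of the order bound.** We use a smoothed logarithmic spiral, the map whose factorization was studied by Freedman and He [17]. For an integer $k\ge1$, let $\theta:[0,\infty)\to[0,2\pi k]$ be smooth, zero near the origin and equal to $2\pi k$ on $[1/2,\infty)$, with $0\le t\theta'(t)\le1$. Such a function exists because $1/t$ is not integrable at zero. Denoting the planar rotation by $\mathrm{Rot}$, consider
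$$\mathbf z^+=u,\qquad y=\mathrm{Rot}(\theta(\|\mathbf z\|))\,\mathbf z.$$
The singular values of $Dh$ lie in $[1/2,2]$ for every $k$. Each linearization is a unit delay followed by $Dh(u)$, so Assumption 1 and the hypothesis of Theorem 8 hold. The system $x^+=\mathrm{Rot}(\theta(\|u\|))u$, $\hat y=x$, written in softmax form as in Step 3 of Proposition 4, is a faithful model of order two.

Since $h$ is a norm-preserving bijection, $\mathbb B\subseteq\mathcal K$. At $r=(0,t)$ with $t\ge0$, the vector $g_r$ is $(1,0)$ rotated by $-\theta(t)$, so $\mathrm{tw}(\frac12\mathbb B)\ge2\pi k$. Moreover, $h$ is the $8k$-fold iterate of $u\mapsto\mathrm{Rot}(\theta(\|u\|)/(8k))u$, whose Jacobian is within $(2\pi k+1)/(8k)<1$ of the identity. We may thus take $L=8k$. By Theorems 5 and 8, the least order $n_x^*$ of a faithful model that certifies the disc $\frac12\mathbb B$ satisfies
$$k/5<n_x^*\le32k+10.$$

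## 8 Conclusions

For plants satisfying Assumption 1, the references that a faithful qLPV model can certify are determined by the steady-state map and the input bounds (Theorems 1 and 5). A restriction of the QP of [3] tracks them with a fixed model (Corollary 6). The order needed for certification can exceed the order needed for exact prediction by an arbitrary factor (Theorem 8), so prediction error alone is not a sufficient criterion for selecting it.

The results concern tubes that are robust over the whole simplex, and do not cover set-dependent bounds on the scheduling variable such as those of [6]. Open questions include the extension to unstable plants, the number of vertices required, and whether the online estimator of [3] can reach models that attain the limit.
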